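# SUBSPACE RECOVERY FROM POOLED BINARY RULES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how accurately a subspace can be recovered from hidden linear classification rules when the learner is not told which examples share a rule. Each of $n$ rules is drawn uniformly from an unknown $k$-dimensional subspace of $\mathbb R^d$ and labels $m\ge2$ standard Gaussian inputs without noise. The examples are released in shuffled pools of $w$ rules each. For fixed $d$ and known rank $3\le k<d$, we prove that one pool has Fisher information of order $m^2/w+m^{1+1/k}$, uniformly in $w$ and $m$. Once $n$ exceeds a constant depending on $d$ and $k$, the minimax squared projector risk has order $(w/n)\min\{w/m^2,\,m^{-1-1/k}\}$, with no logarithmic factors. The $1/n$ rate known for marked pairs therefore does not survive the loss of the marks. With a single pool, the order of the optimal risk *grows* with the number of rules until $n\asymp m^{1-1/k}$, and then stays at $m^{-1-1/k}$ however many rules are added. We do not determine sharp constants or give an efficient algorithm.

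## 1 INTRODUCTION

Suppose that many users label data, each with a private linear rule, and that all the rules lie in one low-dimensional subspace. A learner wants this subspace. It receives the labeled examples after user identifiers have been removed and the records of several users have been mixed. We ask how much information about the subspace survives.

For uniform rules and Gaussian inputs, the law of a single example does not depend on the subspace. All the information lies in the dependence between examples with a common rule. Mixing hides that dependence, although the subspace remains identifiable. We determine the cost for every number of rules per pool and every number $m\ge2$ of labels per rule.

**Previous work.** The model is due to Anonymous (2026), who treats two labels per rule with the pairing supplied. That paper computes the Fisher information for $k\ge3$ and the exact constant in the $1/n$ minimax risk. Its analysis of unmarked histories still uses time order to associate examples. Known task identities are also assumed by Gulluk et al. (2021), Niu et al. (2024) and Cai et al. (2026). The last of these obtains sharp subspace rates for classification under regularity conditions on the link.

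Without identities, the data resemble a mixture of linear classifiers. Sun et al. (2014) estimate the span of such a mixture at the parametric rate. They assume linearly independent components and an analytic link, and their constants depend on the components. Here the rules may greatly outnumber the rank.

Bounded information after shuffling is known in the broken-sample problem (DeGroot et al., 1971; Bai and Hsing, 2005; Jiao et al., 2025) and for permutation mixtures (Han and Niles-Weed, 2024). Bi et al. (2026) study estimation from batches of broken pairs. That qualitative phenomenon is therefore not our contribution. These results do not give the joint dependence on pool size and group size, which is our subject.

Several of our tools are borrowed. Hiding a record among parameter-free records is the privacy-blanket idea of Balle et al. (2019). Our rules have no common mixture component, so the blanket needs a different construction. Averaging conditional scores before taking a variance is in the spirit of Artstein et al. (2004). The posterior estimates follow the method of Ibragimov and Has'minskii (1981). We pass from tests to an estimator as in Le Cam (1973) and Birgé (1983), with the selection rule of Lepski (1990).

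**Our results.** For fixed $d>k\ge3$, all $m\ge2$, all $n\ge n_0(d,k)$ and all $w$ dividing $n$, the minimax risk satisfies

$$R^*_{n,w,m}\asymp\frac wn\,\min\Big\{\frac{w}{m^2},\ \frac1{m^{1+1/k}}\Big\}.$$

The lower bound holds for every $n$. For pairs, a shuffled pool of any size has the Fisher information of a bounded number of marked pairs. For general $m$, pooling multiplies the risk by a factor of order $w\min\{w,m^{1-1/k}\}$.

## 2 Model and preliminaries

Let $P$ be an unknown rank-$k$ orthogonal projector on $\mathbb R^d$. Write $\mathbb S$ for the unit sphere of its range and $\omega$ for the uniform law on $\mathbb S$. Put $\gamma=N(0,I_d)$ and $\sigma_u(x)=\operatorname{sgn}(u^\top x)$.

A *group* consists of $m$ examples $(x_i,\sigma_u(x_i))$, with independent inputs $x_i\sim\gamma$ and one hidden teacher $u\sim\omega$. A *pool* is the unordered union of $w$ independent groups, so it has $N=wm$ examples. The learner knows $d,k,m,w$ and observes $b=n/w$ independent pools. The model of Anonymous (2026) is $w=1$, $m=2$. As there, we use

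$$L(Q,P)=\frac{\|Q-P\|_{\rm F}^2}{2k},\qquad R^*_{n,w,m}=\inf_{\widehat P}\sup_P\mathbb E_PL(\widehat P,P),$$

with the infimum over all rank-$k$ projector estimators. Constants $c,C$ and those in $\asymp$ depend only on $d,k$, unless a subscript shows otherwise.

**Proposition 2.1 (Signed inputs).** *The signed inputs $z=\sigma_u(x)x$ are sufficient. Given $u$, they are independent with density $1+\sigma_u$ relative to $\gamma$. A group thus has density $2^mV$, where*

$$V(z_1,\dots,z_m)=\omega\{u:u^\top z_i>0\text{ for all }i\}.$$

*For a unit vector $e$, the pool statistic $Z_e=N^{-1/2}\sum_ie^\top z_i$ satisfies*

$$\mathbb E_PZ_e^2=1+\frac{2(m-1)}{\pi k}\,e^\top Pe,\qquad \mathbb E_PZ_e^4\le9m^2.\tag{2.1}$$

*Proof.* Replacing $x$ by $-x$ flips the label and fixes $z$. Hence the labels are fair signs independent of the signed inputs, and $z$ is Gaussian conditioned on a halfspace. For (2.1), use $\mathbb E[z\mid u]=\sqrt{2/\pi}\,u$. The $w$ group sums are independent and centered, with fourth moments at most $3m^4$. □

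We identify a function on $\mathbb S$ with a function on $\mathbb R^d$ through the direction $s(z)=Pz/\|Pz\|$. Unmarked norms of functions are $L^2$ norms, and $\nabla$ is the spherical gradient. Besides the Hoeffding, Bernstein and Vapnik–Chervonenkis inequalities, we use three published facts.

**(F1)** On the sphere of $\mathbb R^k$, the transform $\mathsf T\phi=\int\sigma_u\,\phi(u)\,d\omega(u)$ annihilates even harmonics. It multiplies harmonics of odd degree $q$ by a number of absolute value $\asymp q^{-k/2}$ (Rubin, 1999; Gautier and Kitamura, 2013).

Harmonics of degree $q\ge1$ have dimension $\asymp q^{k-2}$ and Laplace eigenvalue $q(q+k-2)$. So the degree-$q$ part of $\sigma_u$ has squared norm at most $Cq^{-2}$. For a cutoff $\ell\ge1$, let the superscripts $-$ and $+$ denote the parts of degree at most $\ell$ and above $\ell$. Then

$$\|\nabla\sigma_u^-\|^2\le C\ell,\qquad\|\sigma_u^+\|^2\le C/\ell.\tag{2.2}$$

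**(F2)** Independent centered vectors $x_1,\dots,x_r$ of norm at most $a$ in a Hilbert space satisfy $\mathbb P(\|\sum x_i\|^2\ge yra^2)\le2e^{-y/2}$ (Pinelis, 1994).

**(F3)** Differentiability in quadratic mean passes to any statistic. The score of the statistic is the conditional expectation of the original score (Pollard, 2013).

## 3 Fisher information and minimax risk

A unit tangent direction rotates one unit vector of the subspace towards one orthogonal to it. Put

$$\ell=\frac mw+m^{1/k},\qquad\mathcal J=m\ell=\frac{m^2}w+m^{1+1/k}.$$

**Theorem 3.1 (Information in a pool).** *Let $d>k\ge3$, $w\ge1$ and $m\ge2$. One pool is differentiable in quadratic mean. Its Fisher information is $\mathcal I_{w,m}$ times the identity, where $\mathcal I_{w,m}$ does not depend on $d$ and*

$$c_k\,\mathcal J\le\mathcal I_{w,m}\le C_k\,\mathcal J.$$

The following heuristic explains the two terms. Given the teachers, the signed inputs have average density $1+f$, where $f=w^{-1}\sum_j\sigma_{u_j}$. A harmonic coefficient of $f$ at odd degree $q$ has variance of order $q^{-k}/w$, against sampling variance $1/(wm)$. It is visible up to degree $m^{1/k}$, whatever the value of $w$. With few teachers one can instead locate each boundary to within angle $w/m$. Each visible degree contributes information of order $m$.

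*Proof outline.* Half of the teachers generate order $N$ points that are exactly Gaussian noise. We hide each remaining group in this same noise and split its score at degree $\ell$. The low-degree parts nearly cancel across groups, since they are nearly odd in the teacher. The high-degree parts are controlled by smoothness of the teacher's posterior. Appendices A and B give regularity and the upper bound. The lower bound follows from Proposition 4.1, as shown in Appendix C.4. □

**Theorem 3.2 (Minimax risk).** *Fix $d>k\ge3$ and put $n_0=256(k+1)\{k(d-k)+1\}$. For all $m\ge2$ and $n=bw$,*

$$R^*_{n,w,m}\ge\frac c{b\mathcal J}.$$

*If $n\ge n_0$, the estimator of Section 4 has worst-case risk at most $C/(b\mathcal J)$.*

The upper bound needs some condition on $n$, because fewer than $k$ teachers do not span the subspace.

**Corollary 3.3 (Loss of the grouping).** *Fix $d>k\ge3$ and let $n\ge n_0$. For pairs, $R^*_{n,w,2}\asymp w/n$, so consistent recovery is possible exactly when $w=o(n)$. For a single pool and any $m\ge2$,*

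$$R^*_{n,n,m}\asymp\begin{cases}n/m^2,&n\le m^{1-1/k},\\ m^{-1-1/k},&n\ge m^{1-1/k}.\end{cases}$$

Additional rules can increase the risk because the learner cannot remove their examples from the pool.

## 4 A rate-optimal estimator

Let $\mathsf d(P,Q)=\sqrt{b\mathcal J}\,\|P-Q\|_{\rm op}$. For $i\ge1$, let $\widehat P_i$ maximize the likelihood over a fixed maximal $8^{-i}$-separated set for $\mathsf d$. Return $\widehat P=\widehat P_i$ for the least $i$ such that

$$\mathsf d(\widehat P_i,\widehat P_j)\le2^{j+1}\quad\text{for all }j\ge i.\tag{4.1}$$

Only finitely many indices matter, since $\mathsf d$ is bounded.

**Risk of the estimator.** Let $\alpha(P,Q)$ be the Hellinger affinity between the laws of one pool, and let $H=\sqrt{2(1-\alpha)}$ be their Hellinger distance.

**Proposition 4.1 (Separation by one pool).** *Let $d>k\ge3$, $m\ge2$ and $t=\mathcal J\|P-Q\|_{\rm op}^2>0$. For every integer $1\le r\le w$,*

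$$1-\alpha(P,Q)\ge c\min\{1,t\},\qquad\alpha(P,Q)\le C_r\,t^{-r/(64(k+1))}.\tag{4.2}$$

The second bound lets independent teachers within a pool play the role of independent pools. This gives control of expected loss even when $b=1$. Appendix C proves the proposition and the risk bound.

## 5 Concluding remarks

The grouping assumption of Anonymous (2026) can be relaxed to pools of bounded size without changing the $1/n$ rate for pairs, and no further. With no grouping and unlimited rules, risk $\varepsilon$ requires order $\varepsilon^{-k/(k+1)}$ labels per rule, and this many suffice.

These statements assume fixed dimensions, known rank at least three, Gaussian inputs, uniform teachers and noiseless labels. We leave open the sharp constants, the risk for $n<n_0$, and a polynomial-time estimator with the same rate.

## AI USE STATEMENT

An AI system wrote this paper, including its proofs. They have not been refereed or formally verified.

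## A LIKELIHOOD AND REGULARITY

### A.1 The score of one group

Take $P=\operatorname{diag}(I_k,0)$ and rotate coordinate $1$ towards coordinate $k+1$. The derivative of a function of $s(z)$ along this rotation is

$$\mathsf D\phi(z)=\frac{z_{k+1}}{\|Pz\|}\,\big(\nabla\phi(s(z))\big)_1.$$

For independent Gaussian points or signed inputs, the factors $z_{k+1}/\|Pz\|$ are independent and centered, with variance $1/(k-2)\le1$. They are also independent of the teachers and of all directions $s_i=s(z_i)$. If the random functions $\phi_i$ are determined by the teachers and directions, then

$$\mathbb E\Big(\sum_i\mathsf D\phi_i(z_i)\Big)^2\le\sum_i\mathbb E|\nabla\phi_i(s_i)|^2.\tag{A.1}$$

The function $V$ is Lipschitz in $s_1,\dots,s_m$. Define the group score by $W=\sum_i\mathsf D_iV/V$ on $\{V>0\}$, and by zero elsewhere.

**Lemma A.1.** $\mathbb EW^2\le Cm^2$.

*Proof.* Let $\rho=\max_{x\in\mathbb S}\min_ix^\top s_i$, attained at $x_*$. Move each $s_i$ by at most a small $\eta$, and put $t=\eta/(\rho-\eta)$. The map $x\mapsto(x+tx_*)/\|x+tx_*\|$ sends the old feasible set into the new one. It is a diffeomorphism with Jacobian at least $1-Ct$. Letting $\eta\downarrow0$ gives $\sum_i|\nabla_iV|\le CV/\rho$ almost everywhere. By (A.1), it suffices to show $\mathbb E\rho^{-2}\le Cm^2$. Adding a point cannot increase $\rho$, so assume $m\ge3$.

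Given the teacher, write $s_i=h_iu+(1-h_i^2)^{1/2}y_i$ with $0<h_1\le h_2\le\cdots$. The $y_i$ are independent uniform unit vectors orthogonal to $u$, independent of the $h_i$. For a unit $e\perp u$ and $0\le t\le1/2$, we have $(u+te)^\top s_i\ge h_i-t$. If $e^\top y_i\ge0$, we also have $(u+te)^\top s_i\ge t\,e^\top y_i$.

Choose first $e=y_1$ and $t=h_2/2$. Then choose $e$ parallel to $y_1+y_2$ and $t=h_3/2$. This gives

$$4\rho\ge\max\{h_2,\ h_3\chi\},\qquad\chi=\|y_1+y_2\|/2.$$

Since $k\ge3$, we have $\mathbb P(\chi<x)\le Cx$, and the unordered heights have bounded density. So $h_i\ge cU_{(i)}$ for uniform order statistics $U_{(i)}$. Therefore

$$\mathbb E\rho^{-2}\le C\,\mathbb E\chi^{-1/2}\ \mathbb E\big(U_{(2)}/U_{(3)}\big)^{-3/2}\ \mathbb EU_{(3)}^{-2}\le Cm^2.$$

The last two expectations equal $4$ and $m(m-1)/2$. □

### A.2 Quadratic-mean differentiability

We adapt Appendix A.3 of Anonymous (2026). Along the rotation $O_t$, almost every group keeps its projected inputs away from zero. Hence $t\mapsto V(O_t^\top z)$ is Lipschitz. By invariance of $\gamma$ and Fubini's theorem, its derivative is $(VW)(O_t^\top z)$ for almost every $(z,t)$. Integrate the derivative of $\sqrt{V+\eta}$ and let $\eta\downarrow0$, using Lemma A.1 for domination:

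$$\sqrt V(O_t^\top z)-\sqrt V(z)=\frac12\int_0^t(\sqrt V\,W)(O_{t'}^\top z)\,dt'.$$

Rotations act unitarily and strongly continuously on $L^2(\gamma^m)$, so this gives an $L^2$ derivative. Telescoping over the $k(d-k)$ elementary rotations gives differentiability in quadratic mean for a group.

By (F3), the pool is differentiable in quadratic mean, with score $\mathbb E[\sum_jW_j\mid\text{pool}]$. Sign changes and permutations of the inside and outside coordinates make its information a multiple of the identity. Coordinates beyond $k+1$ do not enter this score, so $\mathcal I_{w,m}$ does not depend on $d$. Integrating along a geodesic gives

$$H(P,Q)\le C\sqrt{\mathcal I_{w,m}}\ \|P-Q\|_{\rm op}.\tag{A.2}$$

## B PROOF OF THE LOWER BOUND

We prove $\mathcal I_{w,m}\le C\mathcal J$. For $w$ below any fixed constant, this follows from $\mathcal I_{w,m}\le w\,\mathbb EW^2$. So assume that $w$ is large. We write unions of multisets additively.

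### B.1 Extracting Gaussian noise

**Lemma B.1.** *Draw one signed input from each of $k+1$ independent teachers $v=(v_0,\dots,v_k)$. There is a function $\eta(v)\in[0,1]$ with $\mathbb E\eta(v)>0$ such that, given $v$, the unordered sample can be generated as follows. With probability $\eta(v)$, it consists of one $\gamma$-distributed point and $k$ points independent of that point. Otherwise it has a residual law.*

*Proof.* With positive probability the convex hull of the teachers contains zero. Set $\eta=0$ if it does not. If it does, the halfspaces $\mathcal H_j=\{z:v_j^\top z\ge0\}$ cover $\mathbb R^d$. Choose a partition into sets $\mathcal A_j\subset\mathcal H_j$. Put $\mathcal E_j=\mathcal H_{j-1}\cap\mathcal H_j$ for $1\le j\le k$, and $\mathcal E_0=\mathcal E_{k+1}=\emptyset$. The law of the $j$th point satisfies

$$\mu_j=2\gamma|_{\mathcal H_j}\ge\tfrac23\big(\gamma|_{\mathcal A_j}+\gamma|_{\mathcal E_j}+\gamma|_{\mathcal E_{j+1}}\big).$$

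Let $\star$ denote the product of measures followed by forgetting the order. Expand the product of these lower bounds. For each $j$, keep the term in which teacher $j$ uses $\mathcal A_j$, teachers $i<j$ use $\mathcal E_{i+1}$, and teachers $i>j$ use $\mathcal E_i$. Summing over $j$ gives

$$\mu_0\star\cdots\star\mu_k\ge(2/3)^{k+1}\,\gamma\star\gamma|_{\mathcal E_1}\star\cdots\star\gamma|_{\mathcal E_k}.$$

Take $\eta=(2/3)^{k+1}\prod_j\gamma(\mathcal E_j)$. It is almost surely positive on this event. □

Split the groups into two halves $G,G'$ whose sizes differ by at most one. It suffices to bound the second moment of $\mathbb E[\sum_{j\in G}W_j\mid\text{pool}]$, since the same argument applies to $G'$.

Form disjoint $(k+1)$-tuples of teachers in $G'$, and apply Lemma B.1 $m$ times to each tuple. The success fractions of different tuples are independent, lie in $[0,1]$, and have mean $\mathbb E\eta$. By Hoeffding's inequality there are at least $c_0wm$ successes, except with probability $e^{-cw}$.

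Revealing more information can only increase the second moment that we are bounding. On the exceptional event, reveal everything. That event is independent of $G$, so it contributes at most $Cwm^2e^{-cw}\le Cm^2/w$. Otherwise let $B$ be the first $\lfloor c_0wm\rfloor$ Gaussian points, and reveal all other points of $G'$. Writing $D_j$ for the $j$th group, it remains to prove

$$\mathbb E\Big(\mathbb E\Big[\sum_{j\in G}W_j\ \Big|\ B+\sum_{j\in G}D_j\Big]\Big)^2\le Cm\ell,\tag{B.1}$$

where $B$ is an independent $\gamma$-sample.

Put

$$M=|B|+m,\qquad\epsilon=m/M\asymp1/w,\qquad\tau=m\epsilon=M\epsilon^2,\qquad\kappa=1+\tau.$$

Since $w$ is large, $\epsilon$ is below any prescribed constant. In this appendix we replace $\ell$ by the comparable quantity $\tau+m^{1/k}$. Then $\kappa\le\ell\le M$ and $m\le\ell^k$.

### B.2 Smoothness of the posterior

For a multiset $Y$ and $u\in\mathbb S$, let $Y(u)$ count its points with $u^\top z>0$. Write $(y)_m=y(y-1)\cdots(y-m+1)$. Call a multiset of $M-1$ points *balanced* if $Y(u)\ge M/4$ for all $u$. For balanced $Y$ define

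$$\nu_Y(u)=\frac{(m/2)\,(Y(u))_{m-1}}{\int(Y(x))_{m-1}\{Y(x)+1-m/2\}\,d\omega(x)},$$

and set $\nu_Y=0$ otherwise.

For balanced $Y$ put $F(u)=\log(Y(u))_{m-1}$. In the relevant range, the increments of $y\mapsto\log(y)_{m-1}$ are $\log\{(y+1)/(y-m+2)\}\in[\epsilon/2,8\epsilon]$. Also $Y(x)+1-m/2\ge M/8$. Consequently

$$\nu_Y(u)\le\frac{4\epsilon\,e^{F(u)}}{\int e^Fd\omega},\qquad\int\nu_Y\,d\omega\le4\epsilon,\qquad\nu_Y\le e^{8m}.\tag{B.2}$$

**Lemma B.2.** *Let $Y$ consist of $m'\in\{m-1,m\}$ signed inputs of a fixed teacher $v$ and $M-1-m'$ independent Gaussian points. If $\angle(u,u')\le1/\ell$, then*

$$\big(\mathbb E|\nu_Y(u)-\nu_Y(u')|^2\big)^{1/2}\le C\epsilon\sqrt{\tau/\ell}\ \kappa^{k-1}e^{-c\kappa\angle(u,v)}.$$

*Proof.* Here $\|\cdot\|_p$ is the $L^p$ norm over $Y$. The increment $\Delta(x,x')=Y(x')-Y(x)$ is a sum of independent variables in $\{0,\pm1\}$. Each is nonzero with probability $\angle(x,x')/\pi$. A Gaussian point contributes mean zero. A teacher point contributes mean $\{\angle(x,v)-\angle(x',v)\}/\pi$. Thus for $|t|\le1$,

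$$\pi\log\mathbb Ee^{t\Delta(x,x')}\le tm'\{\angle(x,v)-\angle(x',v)\}+t^2M\angle(x,x').$$

We use this three times.

1. If $\angle(x,x')\le1/\kappa$, then $t=\pm128\epsilon$ gives $\|e^{8\epsilon|\Delta(x,x')|}\|_{16}\le C$.
2. Taking $t=\pm\sqrt{\ell/M}$ gives $\|\epsilon\Delta(u,u')\|_{16}\le C\sqrt{\tau/\ell}$. With item 1 and $e^y-1\le ye^y$, we get $\|e^{8\epsilon|\Delta(u,u')|}-1\|_8\le C\sqrt{\tau/\ell}$.
3. For balanced $Y$, $e^{(F(u)-F(v))/32}\le e^{\epsilon\Delta(v,u)/64}+e^{\epsilon\Delta(v,u)/4}$. Since $m'\ge m/2$, the right side has mean at most $2e^{-c\tau\angle(u,v)}\le Ce^{-c\kappa\angle(u,v)}$.

Let $A(x)\ge1$ be the average of $e^{8\epsilon|\Delta(x,x')|}$ over $x'$ within angle $1/\kappa$ of $x$. Item 1 gives $\|A(x)\|_8\le C$. For balanced $Y$, Jensen's inequality gives $\int e^Fd\omega\ge c\kappa^{1-k}e^{F(x)}/A(x)$. Take the geometric mean of this bound at $x=u$ and $x=v$, with weights $255/256$ and $1/256$. By (B.2),

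$$|\nu_Y(u)-\nu_Y(u')|\le C\epsilon\kappa^{k-1}A(u)\,A(v)\,e^{(F(u)-F(v))/256}\big(e^{8\epsilon|\Delta(u,u')|}-1\big).$$

Apply Hölder's inequality on the balanced event, with each random factor in $L^8$. □

Let $\Omega(\nu)$ be the average of $|\nu(u)-\nu(u')|^2$ over pairs at angle at most $1/\ell$. Let $\tilde\nu$ be the convolution of $\nu$ with a zonal probability density supported in a cap of radius $1/\ell$. Choose this density bounded by $C\ell^{k-1}$, with gradient bounded by $C\ell^k$. Subtracting $\nu(u)$ under the integral and using Cauchy–Schwarz gives

$$\|\nu-\tilde\nu\|^2+\ell^{-2}\|\nabla\tilde\nu\|^2\le C\Omega(\nu).$$

Since $\|\nu^+\|\le\|\nu-\tilde\nu\|+\ell^{-1}\|\nabla\tilde\nu\|$, (F1) yields

$$\|\nabla\mathsf T\nu^+\|^2\le C\ell^{2-k}\,\Omega(\nu).\tag{B.3}$$

Now let $v\sim\omega$. Let $\bar\nu$ be the conditional mean of $\nu_Y$ given the Gaussian points. Integrating the square of the bound in Lemma B.2 over $v$ gives $\mathbb E\Omega(\nu_Y)\le C\epsilon^2\kappa^{k-1}\tau/\ell$. Integrating the bound itself, by Minkowski's inequality, gives $\mathbb E\Omega(\bar\nu)\le C\epsilon^2\tau/\ell$. Hence

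$$M\,\mathbb E\|\nabla\mathsf T\nu_Y^+\|^2\le C\tau^2\le C\tau\ell,\qquad M\,\mathbb E\|\nabla\mathsf T\bar\nu^+\|^2\le C\tau^2\ell^{1-k}\le C\epsilon\tau\ell.\tag{B.4}$$

The last step uses $m\le\ell^k$, which is the source of the exponent $1/k$.

### B.3 Splitting the score

Consider one group $D$ with teacher $u$ and score $W$. Let $X=D+B=\{z_1,\dots,z_M\}$, $Y_i=X-z_i$ and $\nu_i=\nu_{Y_i}$. Let $\mathcal G$ be the event that $X(x)\ge M/4+1$ for all $x\in\mathbb S$. On $\mathcal G$, every $Y_i$ is balanced.

Given $X$, the posterior weight of an $m$-subset is proportional to its value of $V$. Summing over subsets shows that the teacher has posterior density $(X(u))_m/\Lambda$, where $\Lambda=\int(X(x))_m\,d\omega(x)$. It also shows that $\mathbb E[W\mid X]=\sum_i\mathsf D_i\Lambda/\Lambda$. The identity

$$(X(x))_m=(Y_i(x))_{m-1}\big\{Y_i(x)+1-m/2+(m/2)\sigma_x(z_i)\big\}$$

then gives, on $\mathcal G$,

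$$\mathbb E[W\mid X]=\sum_i\frac{\mathsf D\mathsf T\nu_i(z_i)}{p_i},\qquad p_i=1+\mathsf T\nu_i(z_i),\qquad|p_i-1|\le4\epsilon.$$

Put $a_i=m/\{2X(u)\}$ if $u^\top z_i>0$, and $a_i=m/\{2(X(u)-m+1)\}$ otherwise. On $\mathcal G$, multiplying $a_i$ by the posterior density gives exactly $\nu_i(u)/p_i$. Define

$$U=\sum_ia_i\,\mathsf D\sigma_u^-(z_i),\qquad R=\mathbb E[W-U\mid X].$$

Thus $R=\sum_i\mathsf D\mathsf T\nu_i^+(z_i)/p_i$ on $\mathcal G$.

**Lemma B.3.** $\mathbb E(U+R)^2\le C\tau\ell$ *and* $\mathbb E(\mathbb E[U+R\mid B])^2\le C\epsilon\tau\ell$.

*Proof.* We first treat the simpler variables

$$U^0=\epsilon\sum_i\mathsf D\sigma_u^-(z_i),\qquad R^0=\sum_i\mathsf D\mathsf T\nu_i^+(z_i).$$

Index the points so that the first $m$ form $D$. Given $u$ and the other points, $z_i$ has density at most two. So (A.1), (2.2) and (B.4) bound the second moments of $U^0$ and $R^0$ by $C\tau\ell$.

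Now condition on $B$. The terms with $z_i\in D$ have mean zero, because their outside coordinates are centered. The other terms of $U^0$ are odd in $u$, so $\mathbb E[U^0\mid B]=0$. In the other terms of $R^0$, conditioning replaces $\nu_i$ by $\mathbb E[\nu_i\mid B-z_i]$. By (A.1) and the second bound in (B.4), $\mathbb E(\mathbb E[R^0\mid B])^2\le C\epsilon\tau\ell$.

It remains to bound the second moments of $U-U^0$ and $R-R^0$ by $C\epsilon\tau\ell$. Given $(u,z_i)$, we have $a_i=m/(2y)$, where $y\ge1$ is within $m+1$ of a Binomial$(M-m,1/2)$ variable. Separating the event $y<M/4$ gives

$$\mathbb E[(a_i-\epsilon)^2\mid u,z_i]\le C\epsilon^2\,\frac{M+m^2}{M^2}+Cm^2e^{-cM}\le C\epsilon^3.$$

By (A.1), $\mathbb E(U-U^0)^2\le C\epsilon^3M\ell=C\epsilon\tau\ell$. Likewise, $|1/p_i-1|\le C\epsilon$ gives $\mathbb E[(R-R^0)^2;\mathcal G]\le C\epsilon^2\tau\ell$.

If $\mathcal G$ fails, then for each $i$ some halfspace contains fewer than $M/4+1$ points of $B\setminus\{z_i\}$. This event is independent of $(u,D,z_i)$. By the Vapnik–Chervonenkis inequality its probability is at most $Ce^{-cM}$. Since $\mathcal G$ is determined by $X$, Jensen's inequality, Lemma A.1, $a_i\le m$ and (B.2)–(B.3) give

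$$\mathbb E[R^2+(R^0)^2;\mathcal G^c]\le C\big(m^2+m^2M\ell+Me^{16m}\big)e^{-cM}.$$

For small $\epsilon$ this is at most $CM^{-2}\le C\epsilon\tau\ell$. □

### B.4 The information and risk bounds

Construct $U_j,R_j$ for every $j\in G$, using the same $B$. The variable $W_j-U_j-R_j$ has conditional mean zero given $D_j+B$ and the other groups. Those data determine $B+\sum_{j\in G}D_j$. We may therefore replace $W_j$ by $U_j+R_j$ in (B.1).

The variables $U_j+R_j$ are independent and identically distributed given $B$. By Lemma B.3,

$$\mathbb E\Big(\sum_{j\in G}(U_j+R_j)\Big)^2\le Cw\tau\ell+Cw^2\epsilon\tau\ell\le Cm\ell.$$

This proves (B.1), and hence $\mathcal I_{w,m}\le C\mathcal J$.

By (A.2), the laws of all $b$ pools under $P$ and $Q$ have total variation distance at most $C\mathsf d(P,Q)$. Choose $\mathsf d(P,Q)$ to be a small constant. Le Cam's two-point inequality gives $R^*_{n,w,m}\ge c/(b\mathcal J)$. □

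## C PROOF OF THE UPPER BOUND

We construct a test between $P$ and $Q$ from one pool. Independent fair bits $c_i\in\{0,1\}$ assign its points to a training part ($c_i=1$) and a test part ($c_i=0$). Recall that $f=w^{-1}\sum_j\sigma_{u_j}$.

### C.1 Estimating the average rule

**Lemma C.1.** *For each $Q$ there is a function $\hat f$ of $Qz$, bounded by one and computed from the training part, such that for all $x\ge1$,*

$$\mathbb P_Q\Big(\|\hat f-f\|^2>\frac x{w\ell}\Big)\le Ce^{-c\sqrt x}.$$

*Proof.* Work on the sphere of $Q$. We may assume that $x$ is large. Put $\beta=\ell^{k-1}/w$ and fix a large constant $\beta_0$.

*Many teachers: $\beta\le\beta_0$.* Then $\ell^k\le Cm$. Let $\Phi$ be the reproducing kernel of the odd harmonics of degree at most $\ell$, so $\|\Phi(s,\cdot)\|^2\le C\ell^{k-1}$. Given the teachers, $(2/N)\sum_ic_i\Phi(s_i,\cdot)$ has mean $f^-$. By (F2), its squared error has an exponential tail on the scale $\ell^{k-1}/N\le C/(w\ell)$. By (F2) and (2.2), the same holds for $\|f^+\|^2$. Clip this estimate to $[-1,1]$.

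*Few teachers: $\beta>\beta_0$.* Then $m/w>m^{1/k}$, so $N/(w\ell)\ge w/2$. Let $\angle^\pm$ denote the angle between lines. Lift a maximal $1/\ell$-separated set of lines to a symmetric net $\mathcal N$, so $|\mathcal N|\le C\beta w$. Let $\mathcal F$ consist of the functions $w^{-1}\sum_{i\le w}\sigma_{v_i}$ with $v_i\in\mathcal N$. Choose $\hat f\in\mathcal F$ minimizing

$$\|g\|^2-\frac4N\sum_ic_ig(z_i).$$

Round each teacher to the net to obtain $f_0\in\mathcal F$. The rounding errors of the functions $\sigma_{u_j}$ are symmetric, with squared norm at most $C/\ell$. By (F2), $\|f_0-f\|^2\le x/(4w\ell)$ except with probability $2e^{-cx}$. Condition on such teachers.

The criterion has mean $\|g-f\|^2-\|f\|^2$. If $\|g-f\|^2>x/(w\ell)$, Bernstein's inequality shows that $g$ ties or beats $f_0$ with probability at most $e^{-cN\|g-f\|^2}$. Let $\mathsf N(y)$ count the $g\in\mathcal F$ with $\|g-f\|^2\le y/(w\ell)$. The failure probability is at most $\sum_{i\ge1}\mathsf N(2^ix)e^{-cw2^ix}$. It therefore suffices to prove, outside an event of probability $Ce^{-c\sqrt x}$, that

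$$\log\mathsf N(y)\le Cw\sqrt y\qquad(y\ge x).\tag{C.1}$$

Counting multisets gives $\log|\mathcal F|\le Cw\log\beta$. This proves (C.1) for $y\ge\log^2\beta$. So assume $x\le y<\log^2\beta$.

Put $\delta=(\log\beta)^3/\ell$. This is at most one when $\beta_0$ is large. Call teacher $j$ *isolated* if $\angle^\pm(u_j,u_i)>2\delta$ for all $i\ne j$. A teacher fails to be isolated with probability at most $Cw\delta^{k-1}$. By Markov's inequality, at most $w/\log\beta$ teachers are not isolated, except with probability $C\beta^{-1/2}\le Ce^{-\sqrt x/2}$. Assume this bound holds.

For $g=w^{-1}\sum_i\sigma_{v_i}$ and isolated $j$, put $\delta_j=\min\{\delta,\min_i\angle^\pm(u_j,v_i)\}$. We claim that

$$\sum_{j\text{ isolated}}\delta_j\le Cw^2\|g-f\|^2.\tag{C.2}$$

The norm depends only on angles between the vectors, so embed them in the sphere of $\mathbb R^{4k}$. Fix a smooth $\chi$ that equals one near zero and vanishes on $[1,\infty)$. Summing over isolated $j$ with $\delta_j>0$, set

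$$\phi=\sum_j\delta_j\big\{\chi(\angle(\cdot,u_j)/\delta_j)-\chi(\angle(\cdot,-u_j)/\delta_j)\big\}.$$

The bumps have disjoint supports and $\phi$ is odd. By (F1) in dimension $4k$, we have $\phi=\mathsf T\psi$ with

$$\|\psi\|^2\le C\|\Delta_{\mathbb S}^k\phi\|^2\le C\sum_j\delta_j^2\,\delta_j^{-4k}\,\delta_j^{4k-1}=C\sum_j\delta_j,$$

where $\Delta_{\mathbb S}$ is the spherical Laplacian. On the other hand,

$$w\langle f-g,\psi\rangle=\sum_j\phi(u_j)-\sum_i\phi(v_i)=\sum_j\delta_j.$$

Cauchy–Schwarz proves (C.2).

Now let $g$ be counted by $\mathsf N(y)$, so $\sum_j\ell\delta_j\le Cwy$. At most $Cw/\log\beta$ isolated teachers have $\delta_j=\delta$. Every other isolated teacher has a partner $v_i$ at distance $\delta_j$, and different teachers have different partners. There are at most $2^w$ choices for the set of teachers with partners. Given this set, the number of choices of partners is at most

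$$e^{Cw}\prod_j\sum_{v\in\mathcal N}e^{-\ell\angle^\pm(u_j,v)/y}\le(Cy^{k-1})^w.$$

The remaining $v_i$ form a multiset of size at most $q=Cw/\log\beta$. There are at most $\{e(1+|\mathcal N|/q)\}^q\le e^{Cw}$ such multisets. Thus $\log\mathsf N(y)\le Cw(1+\log y)$, which proves (C.1). □

### C.2 A small-ball inequality

**Lemma C.2.** *Let $x_1,\dots,x_w$ be independent copies of a symmetric random vector $x$ in a Hilbert space. Suppose that $\|x\|\le C$, that $\mathbb P(\|x\|^2\le y)\le C\sqrt y$ for all $y>0$, and that the covariance of $x$ has operator norm at most $C\eta^4$, where $0<\eta<1$. Then for $1\le r\le w$,*

$$\mathbb P\Big(\Big\|\sum_jx_j\Big\|^2<\eta w/4\Big)\le C_r\,\eta^{r/4}.$$

*Proof.* Split the vectors into $r$ blocks of size at least $w/(2r)$, with sums $X_1,\dots,X_r$. By (F2), all blocks satisfy $\|X_a\|^2\le w/\eta$, except with probability $2re^{-c/\eta}$.

Call block $a$ *small* if $\|X_a\|^2<\eta w$. If its diagonal sum $\sum\|x_j\|^2$ is below $2\eta w$, then at least half of its vectors have $\|x_j\|^2\le8r\eta$. By Markov's inequality this has probability at most $C_r\sqrt\eta$. Its off-diagonal sum has second moment at most $Cw^2\eta^4$. So a block is small with probability at most $C_r\sqrt\eta$.

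Join two blocks if both have squared norm at most $w/\eta$ and $|\langle X_a,X_{a'}\rangle|>\eta w/(2r)$. Given either block, Chebyshev's inequality bounds the probability of this edge by $C_r\eta$.

Suppose that all the norm bounds hold and that some block $a$ is neither small nor joined to another. Then $\langle\sum_jx_j,X_a\rangle\ge\|X_a\|^2/2$, so $\|\sum_jx_j\|^2\ge\eta w/4$.

If there is no such block, then either at least $r/2$ blocks are small or the graph contains a forest with at least $r/4$ edges. Each event has probability at most $C_r\eta^{r/4}$. For a fixed forest, this follows by integrating out leaves one at a time. □

### C.3 A reflection test

Put $\theta=\|P-Q\|_{\rm op}$ and $t=\theta^2m\ell$. For the second bound in (4.2) we may assume that $t$ is large. Set

$$\lambda=t^{1/(2k+2)},\qquad h=\lambda/\ell,\qquad a=\min\{\theta,h\},\qquad\rho=1-h^2.$$

Since $t\le\ell^{k+1}$ and $\ell\le2m$,

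$$h\le1/\lambda,\qquad ma^2/h=\min\{t/\lambda,\ \lambda m/\ell\}\ge\lambda/2.\tag{C.3}$$

Let $\mathsf M_\rho\phi(z)=\int\phi(\rho z+\sqrt{1-\rho^2}\,z')\,d\gamma(z')$. This operator multiplies Hermite polynomials of degree $q$ by $\rho^q$. Let $\mathsf R\phi(z)=\phi((2P-I)z)$, and define

$$\mathsf A=(\mathsf M_\rho-\mathsf M_{\rho^2})(I-\mathsf R),\qquad|\phi|_{\mathsf A}^2=\langle\phi,\mathsf A\phi\rangle.$$

The factors commute, $0\preceq\mathsf A\preceq I$, and $\|\mathsf A\phi\|_\infty\le4\|\phi\|_\infty$. Every function $\mathsf A\phi$ is odd under the reflection.

*The estimation error.* Hermite polynomials of degree $q$ in $Qz$ correspond to symmetric $q$-tensors over the range of $Q$. On them, the quadratic form of $\mathsf R$ is that of $E^{\otimes q}$, where $E=Q(2P-I)Q$. On that range $E$ is a contraction with $\|I-E\|_{\rm op}=2\theta^2$. Hence $\|I-E^{\otimes q}\|_{\rm op}\le2q\theta^2$. Since $q\rho^q\le h^{-2}$, every function $\phi$ of $Qz$ satisfies $|\phi|_{\mathsf A}^2\le2(a/h)^2\|\phi\|^2$. Lemma C.1 with $x=\lambda^{1/2}$ now gives, under $Q$,

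$$|\hat f-f|_{\mathsf A}^2\le2\lambda^{-1/2}\frac{a^2}{wh},\tag{C.4}$$

except with probability $Ce^{-c\lambda^{1/4}}$.

*The signal.* Put $\Psi(x)=(2/\pi)\{\arcsin(\rho x)-\arcsin(\rho^2x)\}$. For teachers $u,v$ in the range of $Q$, the Gaussian sign identity gives

$$\Gamma(u,v):=\langle\sigma_u,\mathsf A\sigma_v\rangle=\Psi(u^\top v)-\Psi\big(u^\top(2P-I)v\big).$$

The two arguments differ by at most $2\theta^2$. We have

$$\Psi'(x)=\frac2\pi\big\{(\rho^{-2}-x^2)^{-1/2}-(\rho^{-4}-x^2)^{-1/2}\big\}\ge0.$$

Both $\Psi'(x)$ and $h^{-2}|\Psi(x)|$ are at most $(h^2+1-x^2)^{-1/2}$. The mean value theorem also gives $\Psi'\ge c/h$ on $[1-2h^2,1]$.

Choose a unit $e$ in the range of $Q$ with $\|(I-P)e\|=\theta$. Then $\|(I-P)u\|^2\ge a^2(e^\top u)^2$. The preceding bounds give

$$\frac{ca^2}h(e^\top u)^2\le\Gamma(u,u)\le\frac{Ca^2}h,\qquad\sup_u\mathbb E_v|\Gamma(u,v)|\le Ca^2.$$

The last bound uses $\mathbb E_v\{1-(y^\top v)^2\}^{-1/2}\le C$ for $\|y\|\le1$, which holds because $k\ge3$.

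The covariance of $\mathsf A^{1/2}\sigma_u$ has the same nonzero spectrum as the integral operator with kernel $\Gamma$. By Schur's test its norm is at most $Ca^2$. Since $h\le1/\lambda$, Lemma C.2 applies to $x_j=(\sqrt h/a)\mathsf A^{1/2}\sigma_{u_j}$ with $\eta=\lambda^{-1/4}$. Hence, under $Q$,

$$|f|_{\mathsf A}^2\ge\tfrac14\lambda^{-1/4}\frac{a^2}{wh},\tag{C.5}$$

except with probability $C_r\lambda^{-r/16}$.

*The test.* Compute $\hat f$ for $Q$, and put

$$\Sigma=N|\hat f|_{\mathsf A}^2,\qquad T=\sum_i(1-c_i)\,\mathsf A\hat f(z_i).$$

Decide for $Q$ when $\Sigma\ge\lambda^{1/2}$ and $T\ge\Sigma/4$.

Condition on the teachers, the bits and the training points, each with its group index. Under either hypothesis, $T$ is then a sum of independent terms bounded by four. Their total variance is at most $2N\|\mathsf A\hat f\|^2\le2\Sigma$.

Under $P$, the law of each point is invariant under the reflection, so $T$ has mean zero. Bernstein's inequality bounds the error probability by $e^{-c\sqrt\lambda}$.

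Under $Q$, the conditional mean of $T$ is

$$\langle Nf/2+\Xi,\ \mathsf A\hat f\rangle,\qquad\Xi=\sum_i(\tfrac12-c_i)\sigma_{u(i)},$$

where $u(i)$ is the teacher of point $i$. By (F2), $\|\Xi\|^2\le N\lambda^{1/4}$ except with probability $2e^{-2\lambda^{1/4}}$. Suppose that this bound, (C.4) and (C.5) all hold. For large $\lambda$ we then have $|\hat f-f|_{\mathsf A}\le|\hat f|_{\mathsf A}/8$. By (C.3), also $\Sigma\ge c\lambda^{3/4}\ge\lambda^{1/2}$. The mean of $T$ is therefore at least

$$\tfrac7{16}\Sigma-\lambda^{1/8}\sqrt\Sigma\ge\tfrac38\Sigma.$$

Bernstein's inequality again gives conditional error at most $e^{-c\sqrt\lambda}$.

The two error probabilities sum to at most $C_r\lambda^{-r/16}$. For any test, $\alpha^2$ is at most twice that sum. Thus $\alpha\le C_r\lambda^{-r/32}$, which is the second bound in (4.2).

### C.4 Nearby subspaces

By the case $r=1$, there is a constant $t_0\ge1$ such that $H(P,Q)\ge1$ whenever $t\ge t_0$. So let $t<t_0$.

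Suppose first that $\mathcal J\le9t_0$. Choose $e$ with $|e^\top(P-Q)e|=\theta$. By (2.1) and Cauchy–Schwarz,

$$\frac{2(m-1)\theta}{\pi k}=|\mathbb E_PZ_e^2-\mathbb E_QZ_e^2|\le6m\,H(P,Q).$$

Hence $H^2\ge c\theta^2\ge c't$.

Suppose next that $\mathcal J>9t_0$. Write $Q=OPO^\top$, where $O$ rotates through the principal angles. Put $j=\lceil2\sqrt{t_0/t}\rceil$ and $Q_j=O^jPO^{-j}$. We have $j\arcsin\theta\le\pi/2$, so

$$\|P-Q_j\|_{\rm op}=\sin(j\arcsin\theta)\ge\sqrt{t_0/\mathcal J}.$$

By rotation invariance, $1\le H(P,Q_j)\le jH(P,Q)$. Again $H^2\ge ct$.

This completes the proof of Proposition 4.1. Comparing with (A.2) as $Q\to P$ gives $\mathcal I_{w,m}\ge c\mathcal J$. Taking $d=k+1$ makes both information constants depend only on $k$. Theorem 3.1 follows. □

### C.5 Expected risk

Let $p=k(d-k)$ and $A=2p+2$, so $n_0=128(k+1)A$. Take $r=\min\{w,n_0\}$. Since $bw\ge n_0$, we have $br\ge n_0$.

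For $t$ above a constant, (4.2) gives $\alpha\le(1+t)^{-Ar/n_0}$. Bernoulli's inequality then gives $\alpha^b\le(1+brt/n_0)^{-A}$. For smaller $t$, (4.2) gives $\alpha^b\le e^{-cbt}$. In both cases

$$\alpha(P,Q)^b\le C\,\mathsf d(P,Q)^{-2A}.$$

Fix the true $P$. Let $P'$ be a point of the $i$th net with $\mathsf d(P,P')\le8^{-i}$. By Appendix B.4, replacing $P$ by $P'$ changes probabilities by at most $C8^{-i}$. Under $P'$, a net point $Q$ ties or beats $P'$ in likelihood with probability at most $\alpha(P',Q)^b$. By volume comparison, at most $C(2^j8^i)^p$ net points lie within distance $2^j$ of $P'$. Therefore

$$\mathbb P_P\big(\mathsf d(\widehat P_i,P)>2^i\big)\le C8^{-i}+C\sum_{j\ge i}(2^j8^i)^p\,2^{-2Aj}\le C8^{-i}.$$

If $\mathsf d(\widehat P_j,P)\le2^j$ for all $j\ge i$, then index $i$ satisfies (4.1). The selected index is then at most $i$, and $\mathsf d(\widehat P,P)\le3\cdot2^i$. Thus

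$$\mathbb P_P\big(\mathsf d(\widehat P,P)>3\cdot2^i\big)\le C8^{-i}.$$

Summing over $i$ gives $\mathbb E_P\mathsf d(\widehat P,P)^2\le C$. Since $L(Q,P)\le\|Q-P\|_{\rm op}^2$, the risk is at most $C/(b\mathcal J)$. Together with Appendix B.4, this proves Theorem 3.2. □
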